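\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{Defi}{Definition}[section]
\newtheorem{exm}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{The sample complexity of contracting Markov chains in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk bounds for contracting Markov chains usually involve the entropy of a class of transition maps. For the class of all contractions of $\R^d$, they are void unless the sample size is exponential in $d$. We prove that this class can nevertheless be learned from one trajectory of polynomial length. For a $\rho$-contracting chain with unknown period $T$, driven by an unknown noise with independent coordinates, the minimax Wasserstein risk for the transition kernels in high dimension is of order
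$$\sqrt{\frac{\log d}{(1-\rho)\log(n/T)}}.$$
Thus the memory $1/(1-\rho)$ enters the \emph{exponent} of the sample complexity, and no polynomial sample size suffices at $\rho=1$. We also characterize the noise distributions for which polynomial learning is possible. As an application, we forecast periodic autoregressions almost as well as the best measurable predictor.
\end{abstract}

\section{Introduction}

Consider a time series $X_t=f_t(X_{t-1})+\e_t$ in $\R^d$, where the maps $f_t$ are $\rho$-Lipschitz with $\rho<1$ and repeat with an unknown period $T$. \citet{ADF} proved a Bernstein inequality for such nonstationary chains. They deduced that penalized empirical risk minimization over a class $\mathcal F$ has excess risk of order $\sqrt{T\mathcal H/n}$, up to logarithms, where $\mathcal H$ is the entropy of $\mathcal F$.

In this result, contraction controls the dependence, while a separate assumption controls the complexity. The second assumption is the restrictive one. The class of all contractions has infinite entropy in the norm that they use, and its uniform entropy on the unit ball is exponential in $d$. It is therefore natural to ask what can be learned from contraction alone.

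We show that the whole transition kernel can be learned, with a sample size polynomial in the dimension. If the noise has independent coordinates, then for fixed $\rho\in[1/2,1)$, fixed small $\epsilon$ and large $d$, the number of observations needed to reach accuracy $\epsilon$ is
\begin{equation}\label{headline}
n=T\,d^{\,A},\qquad A\asymp\frac{1}{(1-\rho)\epsilon^2}.
\end{equation}
The estimator does not know $T$, $\rho$ or the law of the noise. We assume no sparsity, no density and no mixing.

According to~\eqref{headline}, the effective sample size of the problem is $(n/T)^{1-\rho}$. This is quite different from bounds for a fixed class, where $\rho$ only affects a multiplicative constant. At $\rho=1$, we show that more than $T\exp(d^{1/10})$ observations are needed. Finally, for a general noise, we prove that polynomial learning is possible if and only if a geometric quantity, the Lipschitz width of the noise, is small at polynomial rank.

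The introduction ends with a discussion of earlier work. The setting is described in Section~\ref{s:not} and the main theorems are in Section~\ref{s:main}. Section~\ref{s:app} deals with forecasting. The longer proofs are gathered in Section~\ref{s:proofs}.

\subsection{State of the art}

Deviation inequalities for contracting chains were obtained by \citet{DF}, and by \citet{ADF} in the non-homogeneous case. Periodic linear models are treated by \citet{BD}. For nonlinear systems observed along one trajectory, bounds that are polynomial in $d$ are known for parametric families \citep{FRS,SO}. The nonparametric bounds of \citet{ZSM} and \citet{ZT} rely on the uniform entropy of the class, and so require exponentially many observations when applied to all contractions.

The closest result concerns independent data. \citet{BK} showed that a real Lipschitz function of a Gaussian vector can be estimated with squared error of order $\log d/\log n$, and that this is optimal. Their upper bound extends to log-concave designs under which Lipschitz functions are well approximated by polynomials. Related results are due to \citet{EIS} on the discrete cube, to \citet{LMV} for proper learning, and to \citet{AMP} and \citet{Liu} for Lipschitz operators under product measures. In our problem the design is produced by the unknown dynamics. It need not be log-concave or a product measure, and it may be singular. We do not approximate the transition maps by polynomials of the state.

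Several of our tools are classical. Expanding a system with fading memory in polynomials of its inputs is the idea of Volterra series \citep{BC}. The passage from noise stability to low degree is that of \citet{KOS}. Our selection rule is a minimum distance method in the tradition of \citet{Y} and \citet{Ba}. The lower bound uses random embeddings of manifolds \citep{G,BW}, and Gaussian matrices applied to tensor features also appear in the lower bounds of \citet{Liu}. The ingredients that we believe to be new are a covering of the dynamics through their trajectories, a construction in which the estimation error accumulates over $1/(1-\rho)$ steps, and the characterization of the noise.

\section{Notations}\label{s:not}

The Euclidean norm is denoted by $\|\cdot\|$, and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$ for a random vector $Y$. Let $q\le d$ and let $(\e_t)_{t\ge1}$ be i.i.d.\ with law $\nu$ on $\R^q$. We observe $X_0,\dots,X_n\in\R^d$, where $X_0=x_0$ is deterministic and
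$$X_t=F_t(X_{t-1},\e_t).$$
The maps $F_t$ are measurable. We assume that, for all $t,x,x',y,y'$ and all integers $p\ge2$,
\begin{gather}
\|F_t(x,\e_1)-F_t(x',\e_1)\|_2\le\rho\|x-x'\|,\label{contract}\\
\|F_t(x,y)-F_t(x,y')\|\le\|y-y'\|,\label{lip}\\
\|x_0\|\le1,\qquad\|F_t(0,0)\|\le1,\qquad\E\|\e_1\|^p\le p!/2.\label{norm}
\end{gather}
The main example is the \emph{additive} model $F_t(x,y)=f_t(x)+(y,0)$, where $f_t$ is $\rho$-Lipschitz. Condition~\eqref{norm} makes the size of the noise the unit of length. For isotropic noise, an error $\epsilon$ thus means a root mean square error of $\epsilon$ noise standard deviations per coordinate.

A \emph{model} is a triple $\theta=(x_0,(F_t),\nu)$ satisfying \eqref{contract}--\eqref{norm} for some $\rho\le1$. When $\rho<1$, its \emph{memory} is the integer
$$\tau=\lceil 1/(1-\rho^2)\rceil,\qquad\text{so that}\qquad \tau/2\le 1/(1-\rho)\le2\tau .$$
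Let $\Theta_d(\nu,\rho,T)$ be the set of models with given $\nu$ and $\rho$ such that $F_{t+T}=F_t$ for all $t$.

We call $\nu$ a \emph{product noise} if the coordinates of $\e_1$ are independent and satisfy $\E|\e_{1,i}|^p\le\sigma_i^p\,p!/2$ for $p\ge2$, with $\sum_i\sigma_i^2\le1$. The moment condition in~\eqref{norm} then follows from Minkowski's inequality. Two examples are $\mathcal N(0,I_q/q)$ and the uniform law on $\{\pm q^{-1/2}\}^q$. Let $\Theta_d^\otimes(\rho,T)$ be the union of the $\Theta_d(\nu,\rho,T)$ over all product noises. As $F_t$ is arbitrary, this class also covers noises that are $1$-Lipschitz images of a product noise, such as correlated Gaussian vectors.

Let $P_t(x)$ be the law of $F_t(x,\e_1)$, let $\mu_t$ be the law of $X_t$, and let $\W$ be the Wasserstein distance of order $1$. The risk of a sequence of kernels $Q=(Q_t)$ is
$$R_n(Q)=\frac1n\sum_{t=1}^n\int\W\big(Q_t(x),P_t(x)\big)\,\mu_{t-1}(dx).$$
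An estimator is thus evaluated along a fresh trajectory. The minimax risk over a class $\Theta$ is $R_n^*(\Theta)=\inf_{\hat P}\sup_{\theta\in\Theta}\E R_n(\hat P)$.

\section{Main results}\label{s:main}

\subsection{Main lemma: a small set of candidates}

For positive integers $k$ and $\tau$, set
$$H(k,\tau)=(3d\tau^2k^3)^{k+1}.$$

\begin{lemma}\label{main}
Let $k,\tau,T$ be positive integers and let $\rho=\sqrt{1-1/\tau}$. There is a set $\mathcal A(k,\tau,T)\subset\Theta_d^\otimes(\rho,T)$, of cardinality at most $e^{TH(k,\tau)}$, with the following property. Whatever the true model in $\Theta_d^\otimes(\rho,T)$, the kernels $Q$ of some element of $\mathcal A(k,\tau,T)$ satisfy
$$R_n(Q)\le20\sqrt{\frac\tau k}+\frac{24\tau^3k}{n}.$$
\end{lemma}

The proof, given in Section~\ref{s:proofs}, rests on two facts. First, however complicated the $F_t$ are, $X_t$ is close to a function of degree $k$ of the recent noise coordinates. The possible trajectories therefore form a set of polynomial entropy. Second, if two contracting systems have close trajectories, then the kernels of one are accurate along the trajectory of the other. They may differ elsewhere, but this does not affect the risk.

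\subsection{Application: an adaptive estimator}

We now select a candidate from the data. Let $\mathcal A$ be a finite nonempty family of models, with kernels $P^a$ and weights $\Delta_a\in[1,n]$ such that $\sum_ae^{-\Delta_a}\le1$. Fix $\bar\tau\ge1$ and set $\pen(a)=20\bar\tau\sqrt{\Delta_a/n}$.

Write $Q_th(x)=\int h(x,y)Q_t(x)(dy)$. For $a,b\in\mathcal A$, choose a measurable function $h_t^{ab}(x,y)$ that is $1$-Lipschitz in $y$ and satisfies
$$(P_t^b-P_t^a)h_t^{ab}(x)\ge\W\big(P_t^a(x),P_t^b(x)\big)-1/n.$$
Such a function exists by Kantorovich duality: for each $x$, take the first suitable term of a sequence of $1$-Lipschitz functions that is dense for locally uniform convergence. Define
\begin{align*}
S(a,b)&=\frac1n\sum_{t=1}^n\big[h_t^{ab}(X_{t-1},X_t)-P_t^ah_t^{ab}(X_{t-1})\big],\\
\crit(a)&=\max_{b\in\mathcal A}\big[S(a,b)-\pen(b)\big]+2\pen(a),
\end{align*}
and let $\hat a$ minimize $\crit$.

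\begin{prop}\label{select}
Assume that the true model, periodic or not, has memory $\tau\le\bar\tau$. For $\eta\in(0,1)$, with probability at least $1-\eta$,
$$R_n(P^{\hat a})\le\min_{a\in\mathcal A}\big[3R_n(P^a)+8\pen(a)\big]+120\bar\tau\,\frac{\log(4/\eta)}{\sqrt n}+\frac1n.$$
\end{prop}

\begin{proof}
Set $\beta(x)=\sqrt{8x/n}+2x/n$ and $G(y)=\E\|y-\e_1\|$. By~\eqref{norm}, we have $\E G(\e_1)^p\le2^pp!/2$ for $p\ge2$. The summands of
$$Z(a,b)=\frac1n\sum_{t=1}^n\big[h_t^{ab}(X_{t-1},X_t)-P_th_t^{ab}(X_{t-1})\big]$$
are martingale differences, bounded in absolute value by $G(\e_t)$ because of~\eqref{lip}. Bernstein's inequality for martingales gives $\mathbb P(|Z(a,b)|>\beta(x))\le2e^{-x}$.

Next we use Theorem~3.1 of \citet{ADF}, with $V_1=0$, $V_2=4$ and $M=2$. It implies that if a centered variable $Y$ is a function of $(X_0,\dots,X_{n-1})$ that is $1$-Lipschitz in each argument, then
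$$\log\E e^{\pm sY}\le\frac{16n\tau^2s^2}{2(1-4\tau s)},\qquad0\le s<\frac1{4\tau}.$$
The summands of
$$r(a)=\frac1n\sum_{t=1}^n\W\big(P_t^a(X_{t-1}),P_t(X_{t-1})\big)$$
are $2$-Lipschitz functions of $X_{t-1}$, and $\E r(a)=R_n(P^a)$. It follows that $\mathbb P(|r(a)-R_n(P^a)|>4\tau\beta(x))\le2e^{-x}$.

Put $u=\log(4/\eta)$ and $\xi=20\bar\tau u/\sqrt n$. Apply the first tail bound with $x=\Delta_a+\Delta_b+u$ and the second with $x=\Delta_a+u$. Since $\beta$ is subadditive, with probability at least $1-\eta$ we have, for all $a,b$,
\begin{equation}\label{event}
|Z(a,b)|\le\pen(a)+\pen(b)+\xi,\qquad|r(a)-R_n(P^a)|\le\pen(a)+\xi.
\end{equation}
Now $S(a,b)-Z(a,b)=n^{-1}\sum_t(P_t-P_t^a)h_t^{ab}(X_{t-1})$. By duality and the triangle inequality,
$$r(a)-2r(b)-1/n\le S(a,b)-Z(a,b)\le r(a).$$
On the event~\eqref{event}, we deduce that for every $a$,
\begin{align*}
r(\hat a)+\pen(\hat a)-2r(a)-2\pen(a)-\xi-1/n&\le\crit(\hat a)\le\crit(a)\\
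&\le r(a)+3\pen(a)+\xi.
\end{align*}
Using~\eqref{event} again gives $R_n(P^{\hat a})\le3R_n(P^a)+8\pen(a)+6\xi+1/n$.
\end{proof}

\begin{thm}\label{upper}
There is an estimator $\hat P$, whose construction depends only on $d$, $n$ and $\bar\tau$, with the following property. Let the true model belong to $\Theta_d^\otimes(\rho,T)$, with memory $\tau\le\bar\tau$. For any $k$ such that $2TH(k,\tau)\le n$, with probability at least $1-\eta$,
$$R_n(\hat P)\le60\sqrt{\frac\tau k}+240\bar\tau\sqrt{\frac{TH(k,\tau)}n}+120\bar\tau\,\frac{\log(4/\eta)}{\sqrt n}.$$
Consequently, $\E R_n(\hat P)\le60\sqrt{\tau/k}+340\bar\tau\sqrt{TH(k,\tau)/n}$.
\end{thm}

\begin{proof}
Let $\mathcal A$ be the disjoint union of the sets $\mathcal A(k,\tau,T)$ over all triples with $2TH(k,\tau)\le n$. Give their elements the weight $2TH(k,\tau)$. Since $TH(k,\tau)\ge T+k+\tau$, we have $\sum_ae^{-\Delta_a}\le(e-1)^{-3}<1$. The first claim follows from Proposition~\ref{select}, Lemma~\ref{main} and $9\tau^2k\le H(k,\tau)$. The second follows by integration.
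\end{proof}

\begin{rem}\label{first}
\citet{ADF} assume~\eqref{contract} only with $\|\cdot\|_1$ in place of $\|\cdot\|_2$. For additive models there is no difference. Under their weaker condition, Theorem~\ref{upper} holds with $180\tau/\sqrt k$ as its first term and with the exponent $k\lceil\log(ek)\rceil+1$ in the definition of $H$. This is proved in Section~\ref{s:proofs}. The sample complexity is still polynomial in $d$.
\end{rem}

\subsection{Lower bound and minimax rate}

Our lower bound holds for an arbitrary noise. It involves the following quantity.

\begin{Defi}
The Lipschitz width of rank $N$ of $\nu$ is
$$w_N(\nu)=\sup_\psi\ \inf_{\dim E\le N}\ \E\dist\big(\psi(\e_1),E\big).$$
The supremum is over the $1$-Lipschitz maps $\psi:\R^q\to\ell^2$ with $\psi(0)=0$, and the infimum is over linear subspaces of $\ell^2$.
\end{Defi}

The width measures how much of a Lipschitz image of the noise can remain outside every subspace of dimension $N$. It is nonincreasing in $N$, and it is at most $1$ by~\eqref{norm}.

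\begin{thm}\label{lower}
There is a universal constant $C_0\ge1$ such that the following holds. Let $\rho\in[1/2,1]$, and let $J$ be a positive integer with $J(1-\rho)\le1$ and $2J\le n$. Put $N=\lceil n/T\rceil+1$ and let $0<w<w_N(\nu)$. If $d\ge C_0J^3q^2/w^4$, then
$$R_n^*\big(\Theta_d(\nu,\rho,T)\big)\ge\frac{w\sqrt J}{200}.$$
The bound already holds for the additive models with $x_0=0$ and $f_t(0)=0$.
\end{thm}

In the hard instances, the state stores the last $J$ noise vectors, each under a different unknown nonlinear embedding. These embeddings induce almost the same distances, so a contraction can pass from each one to the next. All $J$ embeddings have to be learned, and their errors add up.

For Gaussian noise, the width is at least of order $\sqrt{\log q/\log N}$ in the relevant range (Lemma~\ref{gauss}). The upper and lower bounds then match.

\begin{thm}\label{rate}
There are universal constants $c,C,d_0>0$ such that the following holds for $d\ge d_0$ and $T\ge1$.
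\begin{enumerate}
\item If $1/2\le\rho\le1-d^{-1/10}$ and $d^{17}\le n/T\le\exp(d^{1/10})$, then
$$c\sqrt{\frac{\log d}{(1-\rho)\log(n/T)}}\le R_n^*\big(\Theta_d^\otimes(\rho,T)\big)\le C\sqrt{\frac{\log d}{(1-\rho)\log(n/T)}}.$$
The estimator of Theorem~\ref{upper} with $\bar\tau=d$ achieves the upper bound for all such $\rho$ and $T$.
\item If $d\le n\le T\exp(d^{1/10})$, then $R_n^*(\Theta_d^\otimes(1,T))\ge1/400$.
\end{enumerate}
Both lower bounds hold for additive models with a known period and a known Gaussian noise of dimension $q=\lceil d^{1/5}\rceil$.
\end{thm}

This gives~\eqref{headline}. We have not tried to optimize the numerical constants or the exponents that define the ranges.

\subsection{Characterization of the noise}

Independence of the coordinates is not necessary for polynomial learning. The exact condition is given by the width.

\begin{thm}\label{char}
For each $q\ge2$, let $\nu_q$ be a law on $\R^q$ satisfying the moment condition in~\eqref{norm}. Fix $\rho\in[1/2,1)$. The following are equivalent.
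\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $A$ such that $w_N(\nu_q)\le\epsilon$ for all $q\ge2$ and $N\ge q^A$.
\item[(ii)] For every $\epsilon>0$ there is $A$ such that $R_n^*(\Theta_d(\nu_q,\rho,T))\le\epsilon$ for all $d\ge q\ge2$, $T\ge1$ and $n\ge Td^A$.
\end{enumerate}
When they hold, the estimator in (ii) does not need to know $T$.
\end{thm}

Condition (i) does not involve $\rho$. So the noise alone decides whether polynomial learning is possible, for all $\rho\in[1/2,1)$ at once.

\begin{exm}
Product noises satisfy (ii) by Theorem~\ref{upper}. In contrast, let $\nu_q$ be uniform on $M=\lceil e^{cq}\rceil$ unit vectors at mutual distances at least $1$; these exist for a small universal $c>0$. Send them to orthogonal vectors of norm $1/\sqrt2$, and send $0$ to $0$. This map is $1$-Lipschitz, so it has a $1$-Lipschitz extension to $\R^q$ \citep{K}. Hence $w_N(\nu_q)\ge(1-N/M)/\sqrt2$, and polynomial learning is impossible although the noise is bounded.
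\end{exm}

\section{Application to periodic autoregressive models}\label{s:app}

\subsection{Forecasting with an unknown period}

Let $X_t=f_t(X_{t-1})+\e_t$ be a $T$-periodic autoregression with a product noise, satisfying the assumptions of Section~\ref{s:not}. Let $\ell\ge0$ be an $L$-Lipschitz loss. The prediction risk of a sequence $g=(g_t)$ of measurable maps is
$$\mathcal L_n(g)=\frac1n\sum_{t=1}^n\iint\ell\big(y-g_t(x)\big)\,P_t(x)(dy)\,\mu_{t-1}(dx).$$
This is the criterion used by \citet{ADF}. Define $\hat g_t(x)$ as the first point $z$ of a fixed dense sequence in $\R^d$ that minimizes $\int\ell(y-z)\hat P_t(x)(dy)$ up to $1/n$.

\begin{cor}\label{forecast}
In the range of Point 1 of Theorem~\ref{rate},
$$\E\mathcal L_n(\hat g)\le\inf_g\mathcal L_n(g)+2CL\sqrt{\frac{\log d}{(1-\rho)\log(n/T)}}+\frac1n,$$
where the infimum is over all sequences of measurable maps.
\end{cor}

\begin{proof}
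Uniformly in $z$, the integrals of $\ell(\cdot-z)$ under $\hat P_t(x)$ and under $P_t(x)$ differ by at most $L\,\W(\hat P_t(x),P_t(x))$. Hence $\mathcal L_n(\hat g)\le\mathcal L_n(g)+2LR_n(\hat P)+1/n$ for every $g$.
\end{proof}

The rate is optimal for some losses. Indeed, let $\ell$ be the norm of the last $d-q$ coordinates. Then $\inf_g\mathcal L_n(g)=0$ for the models in the proof of Theorem~\ref{lower}, and that proof bounds $\E\mathcal L_n(\hat g)$ from below.

Compared with Theorem~4.2 of \citet{ADF}, Corollary~\ref{forecast} has no entropy term and competes with every predictor. On the other hand, it requires the dynamics to be periodic, which their theorem does not.

\subsection{Failure of uniform convergence}

Corollary~\ref{forecast} cannot be obtained from a uniform deviation bound over all contractions. To see this, take $\ell=\|\cdot\|$, $X_0=0$ and $X_t=\e_t$ uniform on $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, with probability at least $1-n^2e^{-d/8}$, all distances between $X_0,\dots,X_n$ lie in $[1,2]$. The map $X_{t-1}\mapsto\rho X_t/2$ then extends to a $\rho$-Lipschitz map of $\R^d$. Its empirical risk is $1-\rho/2$. Its true risk is at least $1$, by symmetry of the noise. So the uniform deviation stays at least $\rho/2$ until $n$ is exponential in $d$.

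\subsection{Limitations}

Our estimator is an exhaustive search, and we do not know whether additive models can be learned in polynomial time. Also, the matching lower bound uses a noise that is carried by $q\ll d$ coordinates. For the particular noise $\mathcal N(0,I_d/d)$, the upper bound applies, but we do not determine the exact rate.

\section{Proofs}\label{s:proofs}

We start with a covering argument that is used for both Lemma~\ref{main} and Theorem~\ref{char}. Let $\Theta$ be a class of $T$-periodic models with a common $\rho<1$. Suppose that the noise of each $\theta\in\Theta$ is written as $\e_t=g_\theta(U_t)$, where the $U_t$ are i.i.d.\ with a law $\lambda$ that does not depend on $\theta$.

Fix $m\ge1$. For $t\ge m$, let $\Phi_t^\theta(U_{t-m+1},\dots,U_t)$ be the state at time $t$ of the chain restarted from $0$ at time $t-m$. The function $\Phi_t^\theta$ depends on $t$ only modulo $T$. For a space $V$ of real functions, $V^d$ denotes the $\R^d$-valued functions whose coordinates lie in $V$.

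\begin{lemma}\label{cover}
Let $\gamma>0$ satisfy $4\tau\rho^m\le\gamma$, and let $V\subset L^2(\lambda^{\otimes m})$ have dimension at most $D$. Assume that each $\Phi_t^\theta$ is within $3\gamma$ of $V^d$ in the norm $\|\cdot\|_1$. Then there is $\mathcal A\subset\Theta$ with
$$\log|\mathcal A|\le TdD\log(7+8\tau/\gamma)$$
such that, whatever the true model in $\Theta$, the kernels $Q$ of some element of $\mathcal A$ satisfy $R_n(Q)\le20\gamma+8\tau m/n$.
\end{lemma}

\begin{proof}
If $Y$ is independent of $\e_t$, then \eqref{contract}--\eqref{norm} give
\begin{equation}\label{drift}
\|F_t(Y,\e_t)\|_1\le\rho\|Y\|_1+2.
\end{equation}
So $\|X_t\|_1$ and $\|\Phi_t^\theta\|_1$ are at most $2/(1-\rho)\le4\tau$. By contraction, $\|X_t-\Phi_t^\theta\|_1\le4\tau\rho^m\le\gamma$ for $t\ge m$.

The approximants of the $\Phi_t^\theta$ lie in the ball of radius $4\tau+3\gamma$ of the normed space $(V^d,\|\cdot\|_1)$. By the volume bound, this ball is covered by at most $(7+8\tau/\gamma)^{dD}$ balls of radius $\gamma$. Label each $\theta$ with $T$ such balls, one for each value of $t$ modulo $T$, that contain its approximants. Form $\mathcal A$ by keeping one model for each label that occurs.

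Let $\theta'\in\mathcal A$ have the same label as the true model $\theta$, and run both models with the same $(U_t)$. Then $\|\Phi_t^\theta-\Phi_t^{\theta'}\|_1\le8\gamma$, and hence $\|X_t-X_t'\|_1\le10\gamma$ for $t\ge m$. Given $X_{t-1}=x$, the pair $(F_t(x,\e_t),F_t'(x,\e_t'))$ is a coupling of $P_t(x)$ and $P_t'(x)$. Therefore, for $t>m$,
\begin{align*}
\E\,\W\big(P_t(X_{t-1}),P_t'(X_{t-1})\big)&\le\|X_t-F_t'(X_{t-1},\e_t')\|_1\\
&\le\|X_t-X_t'\|_1+\rho\|X_{t-1}'-X_{t-1}\|_1\le20\gamma.
\end{align*}
For $t\le m$, the first of these inequalities and~\eqref{drift} give the bound $8\tau$.
\end{proof}

\begin{lemma}\label{resample}
Let $(\e_t,\e_t')$ be independent exchangeable pairs with marginals $\nu$ and $\E\|\e_t-\e_t'\|^2\le\delta$. Let $(Y_t)$ and $(Y_t')$ be the chains driven by these two noises, with the same maps $F_t$ and the same starting point. Then $\E\|Y_t-Y_t'\|^2\le\tau\delta$.
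\end{lemma}

\begin{proof}
Fix $x,x'$. Put $A=F_t(x,\e_t)$ and $B=F_t(x',\e_t)$, and define $A'$ and $B'$ in the same way with $\e_t'$. We have the identity
$$\|A-B'\|^2+\|A'-B\|^2=\|A-B\|^2+\|A'-B'\|^2+2\langle A-A',B-B'\rangle.$$
The two terms on the left have the same expectation. So \eqref{contract} and~\eqref{lip} give $\E\|A-B'\|^2\le\rho^2\|x-x'\|^2+\delta$. The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{main}]
By adding null coordinates, we may assume that $q=d$. Let $\lambda$ be uniform on $(0,1)^d$, and write $\e_{t,i}=g_i(U_{t,i})$, where $g_i$ is a quantile function. Take $\gamma=\sqrt{\tau/k}$ and $m=3\tau^2k$. Then $4\tau\rho^m\le4\tau e^{-3\tau k/2}\le\gamma$, since $16x\le e^{3x}$ for $x\ge1$.

Cut $(0,1)$ into $k^2$ intervals of equal length. Resample each $U_{t,i}$ independently, as follows. With probability $1/k$, draw $U_{t,i}'$ uniformly in $(0,1)$. Otherwise, draw it uniformly in the interval that contains $U_{t,i}$. The pair $(U_{t,i},U_{t,i}')$ is exchangeable.

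We first bound $\E(g_i(U_{t,i})-g_i(U_{t,i}'))^2$, assuming $\sigma_i>0$. The first kind of resampling contributes at most $2\sigma_i^2/k$. For the second kind, write $g_i=\bar g+\tilde g$, where $\bar g$ is $g_i$ clipped to $[-\sigma_i\sqrt k,\sigma_i\sqrt k]$. As $\bar g$ is monotone, its oscillations $o_j$ on the intervals sum to at most $2\sigma_i\sqrt k$. So its mean square increment is at most $k^{-2}\sum_jo_j^2/2\le2\sigma_i^2/k$. Moreover, $|\tilde g|\le g_i^2/(4\sigma_i\sqrt k)$ and $\int g_i^4\le12\sigma_i^4$. So the mean square increment of $\tilde g$ is at most $2\int\tilde g^2\le3\sigma_i^2/(2k)$. The second kind of resampling thus contributes at most $7\sigma_i^2/k$. Summing over $i$ and using Lemma~\ref{resample}, we get, for $\Phi=\Phi_t^\theta$,
\begin{equation}\label{stable}
\E\|\e_t-\e_t'\|^2\le9/k,\qquad\E\|\Phi(U)-\Phi(U')\|^2\le9\gamma^2.
\end{equation}

The resampling of one variable is a self-adjoint operator on $L^2(0,1)$. It equals $1$ on constants, $1-1/k$ on centered step functions, and $0$ on the orthogonal complement of the step functions. Let $K$ be its tensor power over the $md$ variables of $\Phi$. Let $V$ be the span of the products of at most $k$ step functions of one variable. Then $V$ does not depend on $\theta$, it is invariant under $K$, and $0\le K\le(1-1/k)^{k+1}\le1/2$ on $V^\perp$. Hence, with distances taken in $L^2$,
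$$\dist(\Phi,V^d)^2\le2\langle\Phi,(I-K)\Phi\rangle=\E\|\Phi(U)-\Phi(U')\|^2\le9\gamma^2.$$
The space $V$ is spanned by products of $k$ indicators of intervals, so $\dim V\le(mdk^2)^k=(3d\tau^2k^3)^k$. Since $\log(7+8\sqrt{\tau k})\le3\tau k$, Lemma~\ref{cover} gives the result.
\end{proof}

\begin{proof}[Proof of Remark~\ref{first}]
Proposition~\ref{select} and Lemma~\ref{cover} use contraction only in $\|\cdot\|_1$. So it suffices to modify the approximation of $\Phi$ above. By the first bound in~\eqref{stable} and the triangle inequality,
$$\|\Phi-K\Phi\|_1\le\E\|\Phi(U)-\Phi(U')\|\le6\tau/\sqrt k.$$
The map $x\mapsto\E F_t(x,\e_1)$ is $\rho$-Lipschitz, and $F_t(x,\e_1)$ has total variance at most $1$. By induction, $\|\Phi-\E\Phi\|_2^2\le\tau$. Now allow $rk$ factors in the definition of $V$, where $r=\lceil\log(ek)\rceil$. Then $K\Phi$ is within $e^{-r}\sqrt\tau\le\tau/\sqrt k$ of $V^d$. Thus Lemma~\ref{cover} applies with $\gamma=3\tau/\sqrt k$ and $D=(3d\tau^2k^3)^{rk}$. The proof of Theorem~\ref{upper} is otherwise unchanged.
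\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Step 1: a regular feature map.} Choose a $1$-Lipschitz $\psi$ with $\psi(0)=0$ such that $\E\dist(\psi(\e_1),E)\ge w$ whenever $\dim E\le N$. Let $\psi_0$ keep finitely many coordinates of $\psi$, enough to ensure $\E\|\psi(\e_1)-\psi_0(\e_1)\|\le w/8$. With $s=w/(8\sqrt q)$ and $\zeta\sim\mathcal N(0,I_q)$, set
$$\psi_1(y)=\E\psi_0(y+s\zeta)-\E\psi_0(s\zeta).$$
Then $\psi_1$ is $1$-Lipschitz and $\|\psi_1-\psi_0\|\le w/4$ everywhere. Its derivative is $(1/s)$-Lipschitz in operator norm, because the densities of $y+s\zeta$ and $y'+s\zeta$ are at $L^1$ distance at most $\|y-y'\|/s$.

Let $\pi$ be the projection onto the centered ball $B$ of radius $2/w$. Then $\E\|\e_1-\pi(\e_1)\|\le w\E\|\e_1\|^2/8\le w/8$. Define
$$\phi(y)=\big(\pi(y),\psi_1(\pi(y))\big).$$
This map is $\sqrt2$-Lipschitz and $\phi(0)=0$. Projecting $E$ onto the second factor and adding the three errors above, we obtain
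\begin{equation}\label{far}
\E\dist(\phi(\e_1),E)\ge w/2\qquad\text{whenever }\dim E\le N.
\end{equation}

\emph{Step 2: almost isometric copies.} For $y\ne y'$ in $B$ and $v=(y'-y)/\|y'-y\|$, the vector $\phi(y')-\phi(y)$ is a positive multiple of
$$u(y,y',v)=\Big(v,\int_0^1D\psi_1\big(y+r(y'-y)\big)v\,dr\Big).$$
View $u$ as a function on $B\times B\times\mathbb S^{q-1}$. Its Lipschitz constant is at most $(2+1/(2s^2))^{1/2}\le1/s$. Since $\|u\|\ge1$, the map $u/\|u\|$ is also $(1/s)$-Lipschitz. Let $\mathcal S$ be the symmetric set of all normalized nonzero differences $\phi(y')-\phi(y)$. By the Sudakov--Fernique inequality, its Gaussian width satisfies
$$\omega(\mathcal S)\le s^{-1}(4/w+1)\sqrt q\le40q/w^2.$$

Put $p=\lfloor(d-q)/J\rfloor$. Let $M$ be a matrix with $p$ rows and independent $\mathcal N(0,1/p)$ entries, acting on the target space of $\phi$. The matrix deviation inequality (\citealp{G}; \citealp[Theorem~9.1.1]{V}) states that, for a universal constant $C_1$,
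$$\E\sup_{z\in\mathcal S}\big|\|Mz\|-1\big|\le C_1\omega(\mathcal S)/\sqrt p.$$
Set $\kappa=1/(8J)$, and call $M$ \emph{good} if this supremum is at most $\kappa$. If $C_0$ is large enough, then $p\ge d/(2J)\ge64$, and Markov's inequality shows that $M$ is good with probability at least $7/8$.

\emph{Step 3: the chain.} Take matrices $M_{j,t}$, for $1\le j\le J$ and $t\in\mathbb Z$, that are $T$-periodic in $t$. Set
$$g_{j,t}=a_jM_{j,t}\phi,\qquad a_j=\frac14\Big(\rho\,\frac{1-\kappa}{1+\kappa}\Big)^{j-1}.$$
As $\rho\ge1-1/J$, we have $a_j\ge\frac14e^{-1}(1-2\kappa J)\ge1/16$. With the convention $\e_t=0$ for $t\le0$, define
\begin{equation}\label{relay}
X_t=\big(\e_t,\,g_{1,t}(\e_{t-1}),\dots,g_{J,t}(\e_{t-J}),\,0\big)\in\R^d.
\end{equation}
If all the matrices are good, then for all $y,y'$ and $1\le j<J$,
\begin{align*}
\|g_{1,t}(y)-g_{1,t}(y')\|&\le\tfrac14(1+\kappa)\sqrt2\,\|y-y'\|\le\rho\|y-y'\|,\\
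\|g_{j+1,t}(y)-g_{j+1,t}(y')\|&\le\rho\|g_{j,t-1}(y)-g_{j,t-1}(y')\|.
\end{align*}
It follows that the map
$$\big(y_0,g_{1,t-1}(y_1),\dots,g_{J,t-1}(y_J),0\big)\longmapsto\big(0,g_{1,t}(y_0),\dots,g_{J,t}(y_{J-1}),0\big)$$
is well defined and $\rho$-Lipschitz on its domain, and sends $0$ to $0$. By the theorem of \citet{K}, it has a $\rho$-Lipschitz extension $f_t:\R^d\to\R^d$, which we choose periodic in $t$. Then $X_0=0$ and $X_t=f_t(X_{t-1})+(\e_t,0)$. So~\eqref{relay} defines an additive model in $\Theta_d(\nu,\rho,T)$.

\emph{Step 4: the Bayes risk.} Draw the $JT$ matrices independently, each from the Gaussian law conditioned to be good. Let $X'$ be given by~\eqref{relay} with the same matrices and an independent noise $\e'$. For an estimator $\hat P$, let $\hat f_t(x)$ be the mean of $\hat P_t(x)$ minus $(\E\e_1,0)$, or $0$ if this mean does not exist. Then $\W(\hat P_t(x),P_t(x))\ge\|\hat f_t(x)-f_t(x)\|$. Let $\hat f_t^{(j)}$ be the block of $\hat f_t$ that corresponds to $g_{j,t}$, and put
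$$e_{j,t}=\big\|\hat f_t^{(j)}(X_{t-1}')-g_{j,t}(\e_{t-j}')\big\|.$$
These variables do not involve the extensions chosen in Step 3, and they are defined for arbitrary matrices. By the Cauchy--Schwarz inequality, the maximal risk of $\hat P$ is at least
\begin{equation}\label{bayes}
\frac1{n\sqrt J}\sum_{t=J+1}^n\sum_{j=1}^J\E e_{j,t}.
\end{equation}

Fix $j$ and $t>J$, and write $M=M_{j,t}$. Let $E$ be the span of $\phi(\e_{t-1-j}')$ and of the vectors $\phi(\e_{i-j})$ with $1\le i\le n$ and $i\equiv t\pmod T$. The sample and $X_{t-1}'$ depend on $M$ only through its restriction to $E$. Moreover, $\dim E\le N$, and $E$ is independent of $\e_{t-j}'$. Let $v$ be the component of $\phi(\e_{t-j}')$ orthogonal to $E$. By~\eqref{far}, $\E\|v\|\ge w/2$.

Condition on both noises and on all the other matrices. Suppose first that $M$ has the unconditioned Gaussian law. Then $Mv\sim\mathcal N(0,\|v\|^2I_p/p)$ is independent of the restriction of $M$ to $E$. Given this restriction, $e_{j,t}=\|z-a_jMv\|$ for a fixed vector $z$. Among balls of a given radius, the centered one has the largest Gaussian measure. With Chebyshev's inequality, this yields
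$$\mathbb P\big(e_{j,t}<a_j\|v\|/2\big)\le\mathbb P(\chi_p^2<p/4)\le\frac{32}{9p}\le\frac18.$$
Since $M$ is good with probability at least $7/8$, the event $e_{j,t}\ge a_j\|v\|/2$ has probability at least $3/4$ under the conditioned law. Therefore
$$\E e_{j,t}\ge\frac34\cdot\frac1{32}\cdot\frac w2=\frac{3w}{256}.$$
As $n\ge2J$, the quantity~\eqref{bayes} is at least $3w\sqrt J/512\ge w\sqrt J/200$.
\end{proof}

\begin{lemma}\label{gauss}
Let $\nu=\mathcal N(0,I_q/q)$ and let $k$ be a positive integer. If $256N\le(q/k)^k$, then $w_N(\nu)>1/(2\sqrt k)$.
\end{lemma}

\begin{proof}
Let $\Psi(y)=\|y\|(y/\|y\|)^{\otimes k}$ and $\Psi(0)=0$. If $\alpha$ is the cosine of the angle between $y$ and $y'$, then $1-\alpha^k\le k(1-\alpha)$, and so
$$\|\Psi(y)-\Psi(y')\|^2=(\|y\|-\|y'\|)^2+2\|y\|\|y'\|(1-\alpha^k)\le k\|y-y'\|^2.$$
Thus $\Psi/\sqrt k$ is $1$-Lipschitz. Let $\Sigma=\E\Psi(\e_1)\Psi(\e_1)^\top$. The norm and the direction of $\e_1$ are independent, so
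$$\tr(\Sigma^2)=\E\langle\Psi(\e_1),\Psi(\e_2)\rangle^2=\frac{1\cdot3\cdots(2k-1)}{q(q+2)\cdots(q+2k-2)}\le\Big(\frac kq\Big)^k.$$
Let $\Pi$ be the orthogonal projection onto a subspace $E$ of dimension at most $N$. Then $\E\|\Pi\Psi(\e_1)\|^2=\tr(\Pi\Sigma)\le\sqrt{N\tr(\Sigma^2)}\le1/16$. It follows that
$$\E\dist(\Psi(\e_1),E)\ge\E\|\e_1\|-1/4\ge\sqrt{2/\pi}-1/4>1/2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
For the upper bound, take $\bar\tau=d$ and $k=\lfloor\log(n/T)/(17\log d)\rfloor$. For large $d$ we have $1\le k\le d$ and $\tau\le d$. So $H(k,\tau)\le d^{14k}$ and $TH(k,\tau)/n\le d^{-3}$. Theorem~\ref{upper} gives
$$\E R_n(\hat P)\le60\sqrt{\tau/k}+340/\sqrt d\le400\sqrt{\tau/k},$$
which is of the required order.

For the lower bounds, take $q=\lceil d^{1/5}\rceil$ and $\nu=\mathcal N(0,I_q/q)$. Let $J,k\le d^{1/10}$ be positive integers with $J(1-\rho)\le1$ and $2J\le n\le Td^{k/20}$. For large $d$,
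$$256(\lceil n/T\rceil+1)\le d^{k/10}\le(q/k)^k,\qquad16C_0J^3q^2k^2\le64C_0d^{9/10}\le d.$$
By Lemma~\ref{gauss}, Theorem~\ref{lower} applies with $w=1/(2\sqrt k)$. The minimax risk is thus at least $\sqrt{J/k}/400$. For Point 1, choose $J=\lfloor1/(1-\rho)\rfloor$ and $k=\lceil20\log(n/T)/\log d\rceil$. For Point 2, choose $J=k=\lfloor d^{1/10}\rfloor$. Both choices are admissible when $d$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{char}]
\emph{(ii) implies (i).} Fix $\epsilon\in(0,1)$, and let $A\ge1$ be given by (ii) for the accuracy $\epsilon/400$. Take $T=J=1$, $d=\lceil C_0q^2/\epsilon^4\rceil$ and $n=\lceil d^A\rceil$. If $w_{n+1}(\nu_q)>\epsilon$, then Theorem~\ref{lower} gives a risk of at least $\epsilon/200$, a contradiction. So $w_{n+1}(\nu_q)\le\epsilon$, and $n+1$ is bounded by a fixed power of $q$.

\emph{(i) implies (ii).} Write $\nu=\nu_q$ and $w=w_N(\nu)$. In the definition of the width, the subspace depends on $\psi$. We first construct one space of functions that approximates every $\psi$.

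The variable $Y=\dist(\psi(\e_1),E)$ is at most $\|\e_1\|$. By H\"older's inequality, $\E Y^2\le(\E Y)^{2/3}(\E Y^4)^{1/3}\le3(\E Y)^{2/3}$. Let $\Gamma_\psi$ be the trace class operator on $L^2(\nu)$ with kernel $\langle\psi(y),\psi(y')\rangle$. It has the same nonzero eigenvalues as $\E\,\psi(\e_1)\otimes\psi(\e_1)$. The sum of its eigenvalues beyond the $N$ largest is therefore $\inf_{\dim E\le N}\E Y^2$. Hence
$$\sup_\psi\ \min_{B\in\mathcal B}\ \tr\big(\Gamma_\psi(I-B)\big)\le3w^{2/3},\qquad\mathcal B=\{B:0\le B\le I,\ \tr B\le N\}.$$
The set $\mathcal B$ is convex and weakly compact in the space of Hilbert--Schmidt operators. The set of the $\Gamma_\psi$ is convex, since $(\sqrt r\,\psi,\sqrt{1-r}\,\psi')$ has operator $r\Gamma_\psi+(1-r)\Gamma_{\psi'}$. The trace above is affine and continuous in each variable, with the trace norm on the $\Gamma_\psi$. By the minimax theorem of \citet{S}, a single $B\in\mathcal B$ achieves the bound for all $\psi$.

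Let $V_1$ be spanned by the constants and by the eigenvectors of $B$ with eigenvalue greater than $1/2$. Then $\dim V_1\le3N$, and the projection $\Pi$ onto $V_1$ satisfies $I-\Pi\le2(I-B)$. Consequently, every $\Lambda$-Lipschitz map $\psi$ from $\R^q$ to a separable Hilbert space satisfies
\begin{equation}\label{onespace}
\|(I-\Pi)\psi\|_2^2\le6\Lambda^2w^{2/3},
\end{equation}
where $\Pi$ acts on each coordinate.

Now take $U_t=\e_t$ and $V=V_1^{\otimes m}$ in Lemma~\ref{cover}. Consider $\Phi_t^\theta$ as a function of its $i$-th argument, with values in $L^2(\nu^{\otimes(m-1)};\R^d)$. By \eqref{contract} and~\eqref{lip}, this function is $\rho^{m-i}$-Lipschitz. Let $\Pi_i$ be $\Pi$ acting on the $i$-th argument. These projections commute, so $I-\Pi_1\cdots\Pi_m\le\sum_i(I-\Pi_i)$. By~\eqref{onespace}, the $L^2$ distance satisfies
$$\dist(\Phi_t^\theta,V^d)^2\le6w^{2/3}\sum_{i=1}^m\rho^{2(m-i)}\le6\tau w^{2/3}.$$

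Given $\epsilon$, set $\gamma=\epsilon/120$ and fix $m$ such that $4\tau\rho^m\le\gamma$. By (i), there is $A$, independent of $q$, such that $\tau w^{2/3}\le\gamma^2$ for $N=\lceil q^A\rceil$. For each $T$, Lemma~\ref{cover} then provides at most $e^{TH}$ candidates, where $H=d(3N)^m\log(7+8\tau/\gamma)$. Give them the weight $T(H+1)$, and pool them over all $T$ with $T(H+1)\le n$. Integrating the bound of Proposition~\ref{select}, with $\bar\tau=\tau$, we obtain for these $T$
$$\E R_n(P^{\hat a})\le\frac\epsilon2+C(\rho,\epsilon)\sqrt{\frac{T(H+1)}n}.$$
Since $q\le d$, and $m$ depends only on $\rho$ and $\epsilon$, the number $H$ is bounded by a fixed power of $d$. This proves (ii).
\end{proof}

\end{document}
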